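# Minimax Confidence Intervals for Pointwise Regression under Feedback: What Affine Estimators Lose

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals of level $1-\epsilon\ge3/4$ for the value of a regression function at a given point. The function belongs to a convex compact class, and the $n$ regressors are selected from a finite set by an unknown feedback law. The length of the interval may depend on the realized regressors. For a fixed design, affine estimators are known to be nearly minimax on every convex class. We determine how much of this property survives feedback. If the noise is only assumed weakly exogenous and sub-Gaussian, affine estimators are minimax within a factor 4 on every symmetric class. If the noise is white Gaussian, their worst-case loss on symmetric classes is of exact order $\rho^{1/4}$, where $\rho=1+n/\ln(2/\epsilon)$. Without symmetry it is of exact order $\rho^{1/2}$ in both noise models. In particular, all affine estimators can be inconsistent while a nonlinear one converges at the rate $n^{-1/2}$. We also characterize the best affine risk, within a factor 6, by a modulus of continuity.

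**Keywords:** non-parametric regression, closed-loop identification, affine estimation, modulus of continuity, adaptively collected data

## 1. INTRODUCTION

Suppose that $f(x_0)$ is to be estimated from the observations
$$y_t=f(x_t)+e_t,\qquad t=1,\dots,n,\tag{1}$$
where $f$ belongs to a known convex class. When the plan $X=(x_1,\dots,x_n)$ is fixed and the noise is white Gaussian, there is little to gain from estimators that are not affine in $y$. This was shown by Donoho [1994], following Ibragimov, Khas'minskii [1984]; see also Juditsky, Nemirovski [2009]. Our starting point is Juditsky, Nazin, Ljung, Nemirovski [2009]. They prove that, for every convex compact class and every fixed plan, the best affine confidence interval is minimax within a factor that tends to 1 with the confidence level, uniformly in $n$. This justifies the Direct Weight Optimization method of Roll, Nazin, Ljung [2005].

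That method was designed for system identification, where the plan is seldom fixed. Regressors are past outputs, or inputs computed from past outputs. Given the plan, the noise is then no longer centered, and the fixed-design theory does not apply.

Regression with such regressors goes back at least to Lai, Wei [1982]. Finite-sample intervals usually rest on self-normalized inequalities (de la Peña, Klass, Lai [2004], Abbasi-Yadkori, Pál, Szepesvári [2011]). Khamaru et al. [2021] give debiased estimators and minimax lower bounds for linear models. Lattimore [2023] and Hu, Simchi-Levi [2026] show that feedback can inflate kernel confidence intervals polynomially. Mikusheva, Sølvsten [2024] show that least squares can be inconsistent, and repair it by another estimator linear in $y$. These works treat particular classes or particular estimators. To our knowledge, none compares the best affine estimator with the best estimator on an arbitrary convex class.

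We make this comparison. The table gives the order of the largest ratio of the affine risk to the minimax risk. The maximum is over classes and over sets of admissible plans, the feedback law is unknown, and $\rho=1+n/\ln(2/\epsilon)$.

| | symmetric convex classes | all convex classes |
|---|---|---|
| fixed plan, white Gaussian noise (known) | $1$ | $1$ |
| feedback, weakly exogenous sub-Gaussian noise | $1$ | $\rho^{1/2}$ |
| feedback, white Gaussian noise | $\rho^{1/4}$ | $\rho^{1/2}$ |

Symmetry of the class and whiteness of the noise hardly matter for a fixed plan. Under feedback they decide whether affine estimators are optimal.

Section 2 states the problem and Section 3 the results. Section 4 constructs the affine estimator and the examples on which nonlinear estimators beat it. The proofs are in the appendix.

## 2. PROBLEM STATEMENT

The regressors take values in a finite set $\mathbb X\subset\mathbb R^k$; Remark 3 treats a continuum. We fix a nonempty set $\mathcal X\subset\mathbb X^n$ of admissible plans. We write $x^t=(x_1,\dots,x_t)$, $f(X)=(f(x_1);\dots;f(x_n))$, and $|\cdot|$ for the Euclidean norm.

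**Assumption 1.** The class $\mathcal F$, restricted to $\mathbb X\cup\{x_0\}$, is nonempty, convex and compact.

The class is *symmetric* if it has a center of symmetry. We put $\mathcal D=\{(f-g)/2:f,g\in\mathcal F\}$.

A noise model is a set $\mathcal P$ of joint laws of $(X,e)$ on $\mathcal X\times\mathbb R^n$. We consider two models, with the noise level scaled to 1.

**White Gaussian noise, $\mathcal G$.** Each $e_t$ is $N(0,1)$ and independent of $(x^t,e^{t-1})$. For any given $f$, these are exactly the laws obtained when $x_t$ is chosen by a randomized rule from $(x^{t-1},y^{t-1})$.

**Weakly exogenous sub-Gaussian noise, $\mathcal W$.** Call $b=(b_1;\dots;b_n)$ *predictable* if each $b_t$ is a function of $x^t$. We require
$$E\exp\{b^Te-|b|^2/2\}\le1\quad\text{for every predictable }b.\tag{2}$$
This is the inequality behind the self-normalized bounds cited above. The model contains $\mathcal G$ and all conditionally 1-sub-Gaussian martingale differences. For a plan fixed in advance it also contains colored Gaussian noise with covariance at most $I$.

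Let $w:\mathcal X\to(0,\infty)$ be an arbitrary length profile. It may be constant, or it may be the fixed-design length at the plan $X$. The $\epsilon$-risk of an estimator $\hat f=\hat f(X,y)$ is the infimum of those $\delta>0$ for which
$$\sup_{f\in\mathcal F,\ P\in\mathcal P}P\{|\hat f-f(x_0)|>\delta w(X)\}\le\epsilon.\tag{3}$$
We call such $\delta$ *valid*. If a loop can leave $\mathcal X$, then (3) bounds the probability that the plan is admissible and the interval misses $f(x_0)$. Indeed, one may redirect the loop at the moment it leaves.

An estimator is *affine* if
$$\hat f=\varphi_0(X)+\varphi(X)^Ty,$$
where the weights may depend on the whole plan in any way. Least squares, kernel ridge regression and Direct Weight Optimization are of this form. We denote by $\mathcal R^A(\mathcal P)$ the infimum of the risk over affine estimators, and by $\mathcal R^*(\mathcal P)$ the infimum over all measurable functions of $(X,y)$. Throughout,
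$$0<\epsilon\le1/4,\qquad \ell=\ln(2/\epsilon),\qquad \rho=1+n/\ell .$$

## 3. MAIN RESULTS

**Theorem 1.** Suppose that Assumption 1 holds. For all $\mathcal X$ and $w$:

(i) if $\mathcal F$ is symmetric, then $\mathcal R^A(\mathcal W)\le4\,\mathcal R^*(\mathcal W)$;

(ii) if $\mathcal F$ is symmetric, then $\mathcal R^A(\mathcal G)\le5\rho^{1/4}\,\mathcal R^*(\mathcal G)$;

(iii) in general, $\mathcal R^A(\mathcal P)\le6\rho^{1/2}\,\mathcal R^*(\mathcal P)$ for $\mathcal P=\mathcal G$ and for $\mathcal P=\mathcal W$.

(iv) These orders are sharp. There is an absolute constant $c>0$ such that, for every $n$ and $\epsilon$, the reverse of each inequality in (ii) and (iii) holds, with $c$ in place of 5 or 6, in some problem with $w\equiv1$ and $\mathcal R^*>0$.

The proof rests on a modulus of continuity adapted to feedback. Let $\mathcal M(\mathcal P)$ be the set of probability laws $\mu$ such that $\mu\le(2/\epsilon)P$ for some $P\in\mathcal P$. An example is $P$ conditioned on an event of probability at least $\epsilon/2$. Put $m_X=E_\mu[e\mid X]$.

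Call $r\ge0$ *attainable* if there are $\mu\in\mathcal M(\mathcal P)$ and functions $d_X\in\mathcal D$ such that
$$d_X(X)=m_X,\qquad d_X(x_0)\ge r\,w(X)\qquad\text{whenever }\mu(X)>0.\tag{4}$$
Let $S(\mathcal P)$ be the supremum of the attainable values. It measures the largest signal that the conditional mean of the noise can imitate. For a single plan, $w=1$ and Gaussian noise, $m_X$ ranges over a Euclidean ball, and $S$ is Donoho's modulus.

**Theorem 2.** Under Assumption 1, for $\mathcal P=\mathcal G$ and for $\mathcal P=\mathcal W$,
$$S(\mathcal P)/6\le\mathcal R^A(\mathcal P)\le S(\mathcal P).\tag{5}$$
Moreover,
$$\mathcal R^A(\mathcal G)\le\mathcal R^A(\mathcal W)\le20\lceil\log_2\rho\rceil\,\mathcal R^A(\mathcal G).\tag{6}$$

Thus the affine risk is nearly the same in the two models. On a symmetric class it equals, up to a logarithmic factor, the minimax risk under (2) alone. Any gain beyond a factor 4 must use more about the noise than (2).

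**Remark 1.** In Theorem 1(ii) and (iii), the number $n$ in $\rho$ may be replaced by $\min\{n,\ln|\mathcal X|,\ln M\}$. Here $M$ is the size of an $n^{-1/2}$-net of $\mathcal D$ in the uniform norm. For a single plan this recovers the classical constant factor.

**Remark 2.** Under $\mathcal G$, the ratio $\mathcal R^A/\mathcal R^*$ tends to 1, uniformly over problems, when $n/\ell\to0$. By (iv), its worst case is unbounded when $n/\ell\to\infty$. So the high-confidence optimality of affine estimators persists under feedback, but not uniformly in $n$.

**Remark 3.** Parts (i)–(iii) also hold for an infinite compact set $\mathbb X$, provided that all plans are admissible, $w$ is continuous, and $\mathcal F$ is a convex set of continuous functions, compact in the uniform norm.

Part (iv) is a worst-case statement. We do not know the order of the loss for unconstrained linear regression under $\mathcal G$.

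## 4. CONSTRUCTION OF THE ESTIMATORS

Given $\delta>S(\mathcal P)$, an affine estimator satisfying (3) is obtained in two steps.

1) Find numbers $c_X$ and vectors $h_X\in\mathbb R^n$, $X\in\mathcal X$, such that
$$E_\mu[h_X^Te-c_X]<0\quad\text{for all }\mu\in\mathcal M(\mathcal P),\tag{7}$$
$$h_X^Td(X)>c_X\quad\text{for all }X\text{ and all }d\in\mathcal D\text{ with }d(x_0)\ge\delta w(X).\tag{8}$$
This convex system is solvable, and necessarily $c_X>0$ (Section A.2). Put $\psi_X=h_X/c_X$.

2) For the realized plan, maximize $d(x_0)$ over $d\in\mathcal D$ subject to $\psi_X^Td(X)\le1$. Let $\lambda_X\ge0$ be a Lagrange multiplier of this constraint. Take $\varphi(X)=\lambda_X\psi_X$, and let $\varphi_0(X)$ be the midpoint of the range of $f(x_0)-\varphi(X)^Tf(X)$ over $\mathcal F$.

Step 1 chooses the weights of all plans jointly, which is what feedback requires. It has $n+1$ variables per plan, and we make no claim of computational efficiency.

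**Example.** Let $N=\lfloor n/6\rfloor\ge\ell$ and $w\equiv1$. Choose unit vectors $v_s\in\mathbb R^{3N^3}$, indexed by $s\in\{-1,1\}^N$, with $|v_s^Tv_{s'}|\le1/N$ for $s\ne s'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $4^N\exp(-3N/2)<1$.

There is one admissible plan for each $s$, with the four stages below. Distinct labels denote distinct points, all different from $x_0$, and $f(x_0)=\theta$.

| stage | point | number of observations | value of $f$ |
|---|---|---|---|
| 1, for $i=1,\dots,N$ | $(1,i,s_1,\dots,s_{i-1})$ | 2 | $u_i$ |
| 2, for $i=1,\dots,N$ | $(2,i,s)$ | 2 | $u_i-a_ss_i$ |
| 3 | $(3,s)$ | $N$ | $\theta-a_s$ |
| 4 | $(4,s)$ | $n-5N$ | $q_s$ |

We consider two classes. Both are linear regression models of dimension polynomial in $n$.

- $\mathcal F_1$: here $a_s=v_s^Ta$, $q_s=0$, and $\theta^2+|u|^2/N+|a|^2\le3$. This is an ellipsoid.
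- $\mathcal F_2$: here $a_s=v_s^TAv_s$ and $q_s=v_s^TBv_s$, for symmetric matrices with $-B\preceq A\preceq B$ and $\operatorname{tr}B\le1$. In addition $|\theta|\le1$ and $\max_i|u_i|\le1$. These functions are bounded by 2.

Subtract the stage 2 observations from the corresponding stage 1 observations. The two replicates give
$$Z=a_ss+\eta,\qquad Z'=a_ss+\eta',$$
where $\eta$ and $\eta'$ are differences of noise vectors. Let $\bar a=s^T(Z+Z')/(2N)$, and let $\bar y_3,\bar y_4$ be the means of stages 3 and 4. For a plan fixed in advance and white Gaussian noise, $\bar y_3+\bar a$ is unbiased with variance $2/N$.

Under feedback we use $\hat f=\bar y_3+\hat a$, where
$$\hat a=\operatorname{sign}(\bar a)\sqrt{(Z^TZ'/N)_+}\quad\text{on }\mathcal F_1,$$
and on $\mathcal F_2$ the estimate $\hat a$ is the projection of $\bar a$ onto $[-(\bar y_4)_+,(\bar y_4)_+]$. Neither estimator uses $\epsilon$ or the noise level.

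**Theorem 3.** In this example $\mathcal R^A(\mathcal G)\ge1/11$ for both classes, whereas
$$\mathcal R^*(\mathcal G)\le25(\ell/N)^{1/4}\ \text{ for }\mathcal F_1,\qquad\mathcal R^*(\mathcal W)\le30(\ell/N)^{1/2}\ \text{ for }\mathcal F_2.$$

A relay can align $s$ with the noise, and no affine estimator can tell this from a signal. But a given $f$ has large $|a_s|$ for only a few plans, and among so few plans the relay has almost no choice. The nonlinear estimators exploit this: they return a large $\hat a$ only when a second statistic confirms it.

## APPENDIX

### A.1 Preliminaries

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $\gamma$ be the standard Gaussian law and $K$ the Kullback–Leibler divergence. An *open-loop law* has deterministic $X$ and $e\sim\gamma$.

Both models are convex, are invariant under $e\mapsto-e$, and contain the open-loop laws. Integrating (2) over constant vectors $b\sim N(0,I/2)$ gives
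$$E_P\exp(|e|^2/4)\le2^{n/2}.$$
The conditions defining the models are preserved by weak limits. Hence $\mathcal P$ and $\mathcal M(\mathcal P)$ are convex and weakly compact, and $e$ is uniformly integrable on them. For $\mu\in\mathcal M(\mathcal P)$ with dominating law $P$, we have $K(\mu\|P)\le\ell$, and Jensen's inequality gives
$$E_\mu|m_X|^2\le E_\mu|e|^2\le4\ell+2n\le4\ell\rho.\tag{9}$$

We use the variational inequality $E_QY\le K(Q\|P)+\ln E_P\exp Y$, as Russo, Zou [2020] do to bound selection bias. We also use its standard consequence for tests. If $Q(\mathcal E)\ge1-\epsilon$ and $P(\mathcal E)\le\epsilon$, then
$$K(Q\|P)\ge(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}\ge\frac\ell4.\tag{10}$$

**Lemma 1.** Let $P\in\mathcal G$ and $K(\mu\|P)<\infty$. There is a random vector $g$ such that, under $\mu$, the law of $(X,g)$ is in $\mathcal G$ and $E|e-g|^2\le2K(\mu\|P)$.

*Proof.* We follow the sequential coupling of Talagrand [1996]. Let $\mu_t$ be the conditional law of $e_t$ given $(x^t,e^{t-1})$. Let $g_t$ be the image of $e_t$ under the increasing map that carries $\mu_t$ to $N(0,1)$. Then $g_t$ is standard normal and independent of $(x^t,e^{t-1})$, hence of $(x^t,g^{t-1})$.

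Talagrand's one-dimensional inequality bounds the conditional mean of $(e_t-g_t)^2$ by $2K(\mu_t\|\gamma)$. The chain rule gives $\sum_tE_\mu K(\mu_t\|\gamma)\le K(\mu\|P)$. ∎

The next two lemmas say how closely the noise can imitate the signal $m_X$. Under $\mathcal W$ the imitation is exact.

**Lemma 2.** Let $\mu\in\mathcal M(\mathcal W)$. There is $P'\in\mathcal W$ under which, with probability greater than $\epsilon$, we have $\mu(X)>0$ and $e=\pm m_X/2$.

*Proof.* Let $\mu\le(2/\epsilon)P$ and $p=2\epsilon/(1+2\epsilon)>\epsilon$. Define $P'$ as follows. With probability $p$, draw $X$ from $\mu$ and put $e=\pm m_X/2$ with a fair sign. Otherwise draw $X$ from $P$ and put $e=0$.

For predictable $b$, set $k=\exp(-|b|^2/2)$ and $\nu=E_P(1-k)$. Applying (2) to $b$ and $-b$ gives $E_P[k(\cosh b^Te-1)]\le\nu$. Since $\cosh(x/2)-1\le(\cosh x-1)/4$, Jensen's inequality yields
$$E_\mu\big[k\big(\cosh(b^Tm_X/2)-1\big)\big]\le\tfrac14E_\mu[k(\cosh b^Te-1)]\le\frac{\nu}{2\epsilon}.$$
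Therefore
$$E_{P'}[k\exp(b^Te)]\le p\Big(1+\frac\nu{2\epsilon}\Big)+(1-p)(1-\nu)=1.\qquad∎$$

Under $\mathcal G$ the imitation is approximate. The point is that the signal energy enters with the fourth power of the amplitude, not the second.

**Lemma 3.** Let $\mu\in\mathcal M(\mathcal G)$ and $c>0$. Let $Q$ be the law of $(X,y)$, where $X\sim\mu$, $y=c\,m_X+\xi$, and $\xi\sim\gamma$ is independent of $X$. There is $P'\in\mathcal G$ such that
$$K(Q\|P')\le c^2\ell+\tfrac12c^4E_\mu|m_X|^2.$$

*Proof.* Under $P'$, draw $x_t$ from its conditional law under $Q$ given $(x^{t-1},y^{t-1})$, and then draw $y_t$ as a fresh standard normal variable. Then $P'\in\mathcal G$. By the chain rule,
$$K(Q\|P')=\sum_tE_QK(Q_t\|\gamma),$$
where $Q_t$ is the conditional law of $y_t$ given $(x^t,y^{t-1})$.

Realize $(X,e)\sim\mu$ and $\xi$ independently, and put
$$b_t=E[m_{X,t}\mid x^t,y^t]=E[e_t\mid x^t,y^t].$$
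Set $b_t=0$ on prefixes $x^t$ of $\mu$-probability zero. The law $Q_t$ is a Gaussian location mixture, and the derivative of $\ln(dQ_t/d\gamma)$ at $y_t$ equals $cb_t$. The logarithmic Sobolev inequality of Gross [1975] states that $K(Q_t\|\gamma)$ is at most half the $Q_t$-mean square of this derivative. Hence
$$K(Q\|P')\le\tfrac12c^2E|b|^2.$$

It remains to bound $E|b|^2$. Compare the law of $(X,e,y)$ with $P\otimes\gamma$, where $P$ dominates $\mu$. The divergence is at most $\ell+\frac12c^2E|m_X|^2$. Under $P\otimes\gamma$ the vector $y$ is independent of $(X,e)$, and $b$ is predictable once $y$ is fixed. So $\exp(b^Te-|b|^2/2)$ has mean at most 1 under that law. Under the true law, $Eb^Te=E|b|^2$. The variational inequality gives
$$\tfrac12E|b|^2\le\ell+\tfrac12c^2E|m_X|^2.\qquad∎$$

### A.2 Proof of (5)

**Upper bound.** Let $\delta>S(\mathcal P)$, and put
$$G_X=\{d(X):d\in\mathcal D,\ d(x_0)\ge\delta w(X)\}.$$
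Consider two subsets of $(\mathbb R^{n+1})^{\mathcal X}$.

- The first consists of the families $(\mu(X),\mu(X)m_X)_X$ with $\mu\in\mathcal M(\mathcal P)$.
- The second consists of the families $(p_X,p_Xg_X)_X$, where $p$ is a probability vector on $\{X:G_X\ne\emptyset\}$ and $g_X\in G_X$. The remaining components are zero.

Both sets are convex and compact. They are disjoint because $\delta$ is not attainable, so they can be strictly separated. On both sets the scalar coordinates sum to 1, so the separating level can be absorbed into their coefficients. This gives (7) and (8). If the second set is empty, take $h_X=0$ and $c_X=1$.

Applying (7) to the open-loop laws shows that $c_X>0$. Next, $P\{\psi_X^Te\ge1\}<\epsilon/2$ for every $P\in\mathcal P$; otherwise $P$ conditioned on this event would violate (7). By invariance under $e\mapsto-e$,
$$P\{|\psi_X^Te|\ge1\}<\epsilon.$$

By (8), the value of the problem in step 2 is at most $\delta w(X)$. The point $d=0$ is strictly feasible, so Lagrange duality gives
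$$\max_{d\in\mathcal D}\{d(x_0)-\varphi(X)^Td(X)\}+\lambda_X\le\delta w(X).$$
With our choice of $\varphi_0$, this maximum is the worst-case bias. The error is therefore at most $\delta w(X)-\lambda_X+\lambda_X|\psi_X^Te|$, and (3) follows.

**Lower bound.** Let $\delta$ be valid for an affine estimator, and now put $\psi_X=\varphi(X)/(\delta w(X))$. Under an open-loop law the error is Gaussian. So its mean is at most $\delta w(X)$ in absolute value, for every $f$, and $|\psi_X|\le1/z$, where $1-\Phi(z)=\epsilon/2$.

We have $z\ge1$, and $1-\Phi(z)\ge\exp(-2z^2)$ for $z\ge1$. Consequently
$$L:=\max_X|\psi_X|\le\min\{1,\sqrt{2/\ell}\},\qquad P\{|\psi_X^Te|>2\}\le\epsilon\quad(P\in\mathcal P).\tag{11}$$
The bias bound also gives $d(x_0)\le\delta w(X)(1+\psi_X^Td(X))$ for $d\in\mathcal D$. So for any attainable $r$, with $\mu$ as in (4),
$$r\le\delta(1+\psi_X^Tm_X)\quad\text{whenever }\mu(X)>0.\tag{12}$$

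Let $\mathcal P=\mathcal W$. By Lemma 2 and (11), some $X$ with $\mu(X)>0$ has $|\psi_X^Tm_X|\le4$. Hence $r\le5\delta$.

Let $\mathcal P=\mathcal G$. Put $Y=\psi_X^Te$, and let $P$ attain $V=\max_{P\in\mathcal G}E_PY$. By Lemma 1, any event $\mathcal E$ of $P$-probability $p>0$ satisfies
$$E_P[Y\mid\mathcal E]\le V+L\sqrt{2\ln(1/p)}.$$
Taking $\mathcal E=\{Y>V\}$ gives
$$E_P(V-Y)_+=E_P(Y-V)_+\le\max_pp\sqrt{2\ln(1/p)}<0.61.$$
Since $P\{Y\le2\}\ge3/4$, it follows that
$$V\le3.\tag{13}$$
Lemma 1 now gives $E_\mu Y\le V+L\sqrt{2\ell}\le5$. Averaging (12) over $\mu$, we get $r\le6\delta$. ∎

### A.3 Proof of Theorem 1(i)–(iii)

Let $\delta$ be valid for an arbitrary estimator, and let $r$ be attainable, with $\mu$ and $d_X$ as in (4). By (5) it suffices to bound $r/\delta$. In the symmetric case we subtract the center, so that $\mathcal F=\mathcal D$.

(i) A deterministic plan with zero noise belongs to $\mathcal W$. Applying (3) to this law and $f=\pm d_X/2$ gives
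$$|\hat f(X,\pm m_X/2)|\ge(r/2-\delta)w(X)\quad\text{whenever }\mu(X)>0.$$
If $r>4\delta$, then (3) fails for $f=0$ and the law $P'$ of Lemma 2. Hence $r\le4\delta$.

(ii) Take $c=\frac25\rho^{-1/4}$ in Lemma 3. By (9),
$$K(Q\|P')\le c^2\ell+2c^4\ell\rho\le0.22\,\ell.$$
Suppose that $cr>2\delta$, and let $\mathcal E=\{\hat f>\delta w(X)\}$. The law $Q$ is a mixture of open-loop experiments with signals $cd_X\in\mathcal F$, so $Q(\mathcal E)\ge1-\epsilon$. The law $P'$ is a law of the data under $f=0$, so $P'(\mathcal E)\le\epsilon$. This contradicts (10). Hence $r\le5\rho^{1/4}\delta$.

(iii) By (9), some $X$ with $\mu(X)>0$ has $|m_X|^2\le4\ell\rho$. Write $d_X=(f-g)/2$ with $f,g\in\mathcal F$, and put $c=1/(6\sqrt\rho)$. The functions
$$f_\pm=(f+g)/2\pm cd_X$$
belong to $\mathcal F$. Their open-loop data laws at $X$ have divergence $2c^2|m_X|^2\le2\ell/9$.

If $cr>\delta$, comparing $\hat f$ with $(f(x_0)+g(x_0))/2$ tests $f_+$ against $f_-$ with both error probabilities at most $\epsilon$. This contradicts (10). Hence $r\le6\rho^{1/2}\delta$. ∎

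### A.4 Proof of Theorem 3 and Theorem 1(iv)

**Affine estimators.** Let $f=0$, and let the loop choose $s_i$ as the sign of the sum of the two stage 1 observations with index $i$. This law is in $\mathcal G$. Given the plan, these two noise variables have mean $s_i/\sqrt\pi$, and all noise variables of stages 2–4 have mean zero.

Both classes contain functions $f_s^\pm$ with $\theta=\pm1$, $u=\pm s$, $a_s=\pm1$ and a common value of $q_s$. In $\mathcal F_1$ take $a=\pm v_s$. In $\mathcal F_2$ take $A=\pm v_sv_s^T$ and $B=v_sv_s^T$.

On the plan $s$, the function $(f_s^+-f_s^-)/2$ equals $s_i$ in stage 1 and vanishes in the other stages. At $x_0$ it equals 1. Dividing it by $\sqrt\pi$, we see that $1/\sqrt\pi$ is attainable. By (5),
$$\mathcal R^A(\mathcal G)\ge\frac1{6\sqrt\pi}>\frac1{11}.$$

**Few plans carry a large signal.** Let $B\succeq0$ have trace at most 1, and let $H=\{s:v_s^TBv_s>2/N\}$. The Gram matrix of $(v_s)_{s\in H}$ has norm at most $1+|H|/N$. Therefore $2|H|/N\le\sum_{s\in H}v_s^TBv_s\le1+|H|/N$, so that
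$$|H|\le N,\qquad\sum_{s\in H}v_s^TBv_s\le2.\tag{14}$$

**Notation.** Put $\tau=\sqrt{\ell/N}\le1$, and let $\|\cdot\|_p$ be the $L^p$ norm; recall that $\ell>2$. By Markov's inequality, the risk is at most $2.72$ times the worst-case $L^\ell$ norm of the error.

If $b$ is predictable and $|b|\le\sigma$ for a constant $\sigma$, then (2) implies
$$\|b^Te\|_p\le\sigma\sqrt p\qquad(p\ge2).\tag{15}$$
Indeed, for $\sigma=1$, the inequality $|x|^p\le(p/\lambda)^p\exp(-p)\cdot2\cosh\lambda x$ with $\lambda=\sqrt p$ gives $E|b^Te|^p\le2p^{p/2}\exp(-p/2)$. In particular, the noise in $\bar y_3$ and in $\bar y_4$ has $L^\ell$ norm at most $\tau$.

Write $\zeta=(\eta+\eta')/2=\zeta^{(1)}-\zeta^{(2)}$, where $\zeta_i^{(j)}$ is the mean of the two noise variables with index $i$ in stage $j$. Then $\bar a=a_s+s^T\zeta/N$.

**The class $\mathcal F_1$.** Under any law in $\mathcal G$, the vector $e$ has law $\gamma$. So $\eta$ and $\eta'$ are independent $N(0,2I)$ vectors, and $\zeta\sim N(0,I)$. The moments of the chi distribution give $\||\zeta|\|_\ell\le\sqrt{N+\ell}\le\sqrt{2N}$.

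Put $W=\max_s|a_ss^T\zeta|/N$, where the maximum is over all sign vectors. Apply (14) with $B=aa^T/3$. Then $\sum_{s\in H}a_s^2\le6$, and $a_s^2\le6/N$ outside $H$. Hence
$$W\le\frac1N\Big(\sum_{s\in H}a_s^2(s^T\zeta)^2\Big)^{1/2}+\frac{\sqrt6}{N}|\zeta|.$$
By Minkowski's inequality in $L^{\ell/2}$,
$$\|W\|_\ell\le\sqrt6\,\tau+\sqrt{12/N}\le5\tau.$$
Conditioning on $\eta$ gives $\|\eta^T\eta'\|_\ell\le2\sqrt{2\ell N}\le3N\tau$. Thus
$$\Delta:=|Z^TZ'/N-a_s^2|\le2W+|\eta^T\eta'|/N$$
satisfies $\|\Delta\|_\ell\le13\tau$.

If $\bar aa_s>0$, then $|\hat a-a_s|\le\sqrt\Delta$. Otherwise $a_s^2\le-a_ss^T\zeta/N\le W$, and
$$|\hat a-a_s|\le\sqrt\Delta+2|a_s|\le\sqrt\Delta+2\sqrt W.$$
The error of $\hat f$ therefore has $L^\ell$ norm at most $(\sqrt{13}+2\sqrt5+1)\sqrt\tau$. The risk is at most $25\sqrt\tau$.

**The class $\mathcal F_2$.** Take any law in $\mathcal W$. Since $|a_s|\le q_s$,
$$|\hat a-a_s|\le|\bar y_4-q_s|+\min\{2q_s,\ |s^T\zeta|/N\}.$$
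If the realized $s$ is outside $H$, the minimum is at most $4/N\le3\tau$.

For $s\in H$ we use the halving argument (see Littlestone [1988]). Let $\hat s_i$ be the majority value of the $i$-th sign among the members of $H$ that begin with $s_1,\dots,s_{i-1}$. Take $\hat s_i=1$ in case of a tie or if there are none. Each disagreement $\hat s_i\ne s_i$ at least halves the number of such members. So for $s\in H$ there are at most $\log_2N$ disagreements, and
$$|s^T\zeta|\le|\hat s^T\zeta^{(1)}-s^T\zeta^{(2)}|+2\log_2N\cdot\max_i|\zeta_i^{(1)}|.$$

The labels of the points make the coefficients in the first term predictable, and their squares sum to $N$. By (15), this term has $L^\ell$ norm at most $N\tau$.

For the second term, $\max_i|\zeta_i^{(1)}|\le(\sum_i|\zeta_i^{(1)}|^4)^{1/4}$, and (15) gives $\|\zeta_i^{(1)}\|_{2\ell}\le\sqrt\ell$. By Minkowski's inequality, the maximum has $L^\ell$ norm at most $N^{1/4}\sqrt\ell$. Since $2\log_2N\le5N^{1/4}$, the second term has $L^\ell$ norm at most $5N\tau$.

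In total, the error of $\hat f$ has $L^\ell$ norm at most $(1+1+3+1+5)\tau$. The risk is at most $30\tau$. This proves Theorem 3.

**Part (iv).** If $N\ge\ell$, then $\rho\le9N/\ell$. The claim follows from Theorem 3 and the inclusion $\mathcal G\subset\mathcal W$. The minimax risks are positive by (iii).

If $N<\ell$, then $\rho\le10$. It then suffices to take one plan and the constant functions bounded by 1, since always $\mathcal R^A\ge\mathcal R^*$. ∎

### A.5 Proof of (6)

The first inequality follows from $\mathcal G\subset\mathcal W$. For the second we chain mutual informations, as in Asadi, Abbe, Verdú [2018], along posterior means in Gaussian noise. Khribch, Chérief-Abdellatif [2026] use such posterior means in the static case. Here the chain must also respect the order of time.

**Lemma 4.** Let $U$ take finitely many real values, and let $o=U+\xi$ with $\xi$ standard normal and independent of $U$. Let $T$ be the increasing map for which $T(o)$ is standard normal. Then
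$$E(U-E[U\mid o])^2\le2I(U;o)\le E[UT(o)].$$

*Proof.* By Guo, Shamai, Verdú [2005], $2I(U;o)$ is the integral of the minimum mean square error over signal-to-noise ratios in $[0,1]$. This error is nonincreasing, which gives the first inequality.

We have $\Phi(T(x))=E\Phi(x-U)$, and $\phi\circ\Phi^{-1}$ is concave. Hence $0<T'\le1$. Gaussian integration by parts, first in $T(o)$ and then in $\xi$, gives
$$E[UT(o)]=E[oT(o)]-E[\xi T(o)]=E[1/T'(o)-T'(o)].$$
A change of variables gives $I(U;o)=-E\ln T'(o)$. Finally, $1/x-x\ge-2\ln x$ on $(0,1]$. ∎

Take an affine estimator for which $\delta$ is valid under $\mathcal G$, so that (11) and (13) hold. Let $r$ be attainable under $\mathcal W$, with $\mu\le(2/\epsilon)P$ and $P\in\mathcal W$. Inequality (12) uses only the bias bound, so it still holds. We bound $E_\mu\psi_X^Te$.

Put $J=\lceil\log_2\rho\rceil\ge1$ and $\tau_j=2^j\ell$ for $0\le j\le J$. Let $(X,e)\sim\mu$, and let
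$$o^{(j)}=\tau_j\psi_X+\xi^{(j)},$$
with independent standard Gaussian vectors $\xi^{(j)}$. Define
$$b_t^{(j)}=E[\psi_{X,t}\mid x^t,o_1^{(j)},\dots,o_t^{(j)}],\qquad I_j=\sum_tI\big(\psi_{X,t};o_t^{(j)}\mid x^t,o_1^{(j)},\dots,o_{t-1}^{(j)}\big).$$

Apply Lemma 4 conditionally at each time $t$. The resulting variables $g_t=T_t(o_t^{(j)})$ are standard normal and independent of $(x^t,g^{t-1})$, so the law of $(X,g)$ is in $\mathcal G$. By (13),
$$\tau_j^2E|\psi_X-b^{(j)}|^2\le2I_j\le\tau_jE\psi_X^Tg\le3\tau_j.\tag{16}$$

Let $j\ge1$ and $\beta=b^{(j)}-b^{(j-1)}$. Define a reference law as follows. Draw $(X,e)$ from $P$. For $i=j-1,j$, draw each $o_t^{(i)}$ from its true conditional law given $(x^t,o_1^{(i)},\dots,o_{t-1}^{(i)})$, using independent random seeds. On prefixes of $\mu$-probability zero, use $N(0,1)$ and set $b_t^{(i)}=0$.

The divergence of the true law from the reference law is at most $\ell+I_j+I_{j-1}\le3\tau_j$. Under the reference law, $\beta$ is predictable once the seeds are fixed. Apply (2) and the variational inequality to $\lambda\beta$, and optimize over $\lambda$. Since (16) gives $E|\beta|^2\le18/\tau_j$, we obtain
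$$E\beta^Te\le\sqrt{6\tau_jE|\beta|^2}\le\sqrt{108}<11.$$

The same argument applies to $b^{(0)}$, with divergence at most $5\ell/2$ and $E|b^{(0)}|^2\le2/\ell$. It gives $Ee^Tb^{(0)}\le\sqrt{10}$. By (9), (16) and the Cauchy–Schwarz inequality,
$$Ee^T(\psi_X-b^{(J)})\le\sqrt{12\ell\rho/\tau_J}\le\sqrt{12}.$$

Summing, $E_\mu\psi_X^Te\le7+11J$. By (12), $r\le(8+11J)\delta\le20J\delta$, and (5) completes the proof. ∎

### A.6 Proof of the remarks

**Remark 1.** In Section A.3, $n$ enters only through the bound $E_\mu|m_X|^2\le4\ell\rho$. Put $m_X=0$ and $d_X=0$ where $\mu(X)=0$.

Summing (2) over the constant vectors $m_X$ gives $E_P\exp(m_X^Te-|m_X|^2/2)\le|\mathcal X|$. The variational inequality then gives
$$E_\mu|m_X|^2\le2\ell+2\ln|\mathcal X|.$$

Alternatively, let $d'_X$ be a net element nearest to $d_X$, so that $|d'_X(X)-m_X|\le1$. For each fixed function $d'$, the vector $d'(X)$ is predictable. Hence $\exp(d'_X(X)^Te-|d'_X(X)|^2/2)$ has $P$-mean at most $M$. The $\mu$-mean of the exponent is at least $(E_\mu|m_X|^2-1)/2$. Therefore
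$$E_\mu|m_X|^2\le1+2\ell+2\ln M.$$

**Remark 2.** By Lemma 1, some $X$ with $\mu(X)>0$ has $|m_X|\le\sqrt n+\sqrt{2\ell}$. In the proof of (iii), any test of $f_+$ against $f_-$ has an error probability at least $1-\Phi(c|m_X|)$. Using this bound in place of (10) gives
$$\mathcal R^A(\mathcal G)\le\frac{\sqrt n+\sqrt{2\ell}}{\Phi^{-1}(1-\epsilon)}\,\mathcal R^*(\mathcal G).$$
The factor tends to 1 as $n/\ell\to0$.

**Remark 3.** Restrict the plans to a finite net of $\mathbb X$. This does not increase $\mathcal R^*$. Apply the affine estimator of the restricted problem to the plan rounded to the net, point by point. Rounding preserves both noise models.

By (11), the weights stay bounded as the net is refined. Equicontinuity of $\mathcal F$ then makes the additional bias tend to zero uniformly. The ratio of the values of $w$ at the rounded and original plans tends to 1 uniformly. The three bounds therefore hold with the same constants. ∎
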